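# Cut Balance for Stochastic Stability under Priority Based Synchronization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Learning algorithms for multi-agent coordination often let a single agent move per round. Koochakzadeh and Yazıcıoğlu introduced a random priority rule under which uncoupled agents move together, and they used resistance trees to prove that it preserves the stochastically stable states. We give a short, self-contained proof of their theorem that uses no resistances, spanning trees, or recurrent classes. The stationary distribution of the asynchronous algorithm balances the synchronous flow across every cut up to a fixed factor. Sorting the states then shows that the two stationary distributions agree up to a factor that does not depend on the noise. This stronger statement holds whenever the asynchronous chain is irreducible. We illustrate it on a coverage problem.

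## I. Introduction

Noisy best response dynamics, such as log-linear learning, are a common way to steer a team of agents toward good configurations (e.g., [2], [3], [4]). Their long-run behavior is described by the stochastically stable states, which retain positive stationary probability as the noise vanishes [5]. Simultaneous updates can save time, but in general they alter these states [3]. Koochakzadeh and Yazıcıoğlu [1, Theorem 3.4] showed that the stable states are unchanged when random priorities keep coupled agents from moving together.

The proof in [1], which is the only one we know, develops rules for the resistances of sums and products. It then matches the resistances of single moves, the recurrent states of the unperturbed chains, and the minimum resistances of paths and of spanning trees. It ends with Young's characterization of stochastic stability [5], which rests on the Markov chain tree theorem.

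In this paper, we compare the two stationary distributions directly, at a fixed noise level. We keep two observations about the algorithm from [1] and prove them again: inertia sometimes leaves just one agent active, and a joint move can be replayed one agent at a time. All of the remaining analysis, including Young's characterization, is replaced by the inequalities (5) and (7) below.

Our tools have precedents. Connors and Kumar [6] used balance across cuts to find orders of recurrence in simulated annealing, and Solan and Vieille [7] used flows across cuts to measure perturbations of a chain. Replacing the steps of one chain with paths of another is familiar from the comparison method of Diaconis and Saloff-Coste [8]. The closest results to our Lemma 3.2 are those of O'Cinneide [9] and of Betz and Le Roux [10, Lemma 8], which say that chains with entrywise comparable transition probabilities have comparable stationary distributions. They do not apply directly here, since synchronization creates new transitions. Our proof does not invoke any of these results.

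Section II sets up flows, stochastic stability, and games. Section III recalls the synchronization rule and proves the theorem. Section IV applies it to graph coverage, and Section V closes the paper.

## II. Preliminaries

### A. Flows

Let $A$ be a finite set with $N$ elements. For a distribution $\nu$ and a transition matrix $Q$ on $A$, the *flow* out of $S\subseteq A$ is

$$F_S(\nu,Q)=\sum_{a\in S}\sum_{b\notin S}\nu(a)Q(a,b).$$

Suppose that $\mu$ is stationary for $Q$, and let $X_0,X_1,\dots$ be the chain started from $\mu$. Then $F_S(\mu,Q^m)=\Pr(X_0\in S,\,X_m\notin S)$. Writing $S^c=A\setminus S$, we have

$$F_S(\mu,Q)=F_{S^c}(\mu,Q), \tag{1}$$

$$F_S(\mu,Q^m)\le m\,F_S(\mu,Q)\qquad(m\ge 0). \tag{2}$$

Indeed, both sides of (1) equal $\mu(S)-\Pr(X_0\in S,\,X_1\in S)$. Inequality (2) is the union bound over the $m$ steps at which the chain could leave $S$.

### B. Stochastic Stability

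An irreducible chain on $A$ has a unique stationary distribution, and this distribution is positive at every state.

**Definition** *(Stochastically Stable State)*: Let $P_\epsilon$, $\epsilon>0$, be irreducible chains with stationary distributions $\mu_\epsilon$. We call $a\in A$ stochastically stable if $\liminf_{\epsilon\to0^+}\mu_\epsilon(a)>0$.

The chains in [1] are *regular perturbed Markov chains*: they are irreducible and aperiodic, they converge as $\epsilon\to0^+$, and each entry is either identically zero or asymptotic to $\gamma\epsilon^{R}$ for some $\gamma>0$ and $R\ge0$. For such chains $\mu_\epsilon$ converges, so our definition agrees with the one in [1], which uses a limit. This convergence is standard [5], and Remark 3.4 also proves it directly.

### C. Games

A finite constrained game has agents $I=\{1,\dots,n\}$, action profiles $A=A_1\times\dots\times A_n$, and utilities $U_i:A\to\mathbb R$. At the profile $a=(a_i,a_{-i})$, agent $i$ chooses from a feasible set $C_i(a)\subseteq A_i$ that contains $a_i$.

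An *update policy* with noise $\epsilon$ gives agent $i$ a distribution $p_i(\cdot\mid a)$ on $C_i(a)$, where we suppress $\epsilon$ in the notation. This distribution depends on $a$ only through $a_i$, the set $C_i(a)$, and the utilities $U_i(x,a_{-i})$ for $x\in C_i(a)$.

> **Algorithm 1** (asynchronous round at $a$). A uniformly chosen agent $i$ replaces $a_i$ with a sample from $p_i(\cdot\mid a)$.

We write $P_\epsilon$ for the transition matrix of Alg. 1.

## III. Main Results

We first describe the algorithm of [1]. We then bound its transition matrix and compare the stationary distributions.

### A. Priority Based Synchronization

**Definition** *(Uncoupled Agents)*: Agent $i$ is uncoupled from $J\subseteq I\setminus\{i\}$ at $a$ if, for every $x\in C_i(a)$, neither $U_i(x,a_{-i})$ nor $C_i(x,a_{-i})$ changes when each $a_j$, $j\in J$, is replaced with an arbitrary element of $C_j(a)$.

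**Definition** *(Coupling Functions)*: Sets $I_i^c(a)\subseteq I$ form valid coupling functions if, for all $i$, $j$, and $a$:

1. $i\in I_i^c(a)$;
2. $j\in I_i^c(a)$ exactly when $i\in I_j^c(a)$;
3. $i$ is uncoupled from $I\setminus I_i^c(a)$ at $a$.

Fix valid coupling functions and an inertia $\kappa\in(0,1)$. All random draws below are independent.

> **Algorithm 2** (synchronous round at $a$, from [1]). Every agent $i$ does the following.
>
> 1. Be *inert* with probability $\kappa$, and *active* otherwise.
> 2. Draw an intended action $\bar a_i$ from $p_i(\cdot\mid a)$.
> 3. If inert or if $\bar a_i=a_i$, take priority $\beta_i=0$. Otherwise, draw $\beta_i$ uniformly from $(0,1)$.
> 4. Switch to $\bar a_i$ if $\beta_i>0$ and $\beta_i>\beta_j$ for all $j\in I_i^c(a)\setminus\{i\}$. Otherwise, keep $a_i$.

We write $P'_\epsilon$ for the transition matrix of Alg. 2.

### B. Bounding the Transition Probabilities

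**Lemma 3.1:** Fix $\epsilon$, and let $P=P_\epsilon$, $P'=P'_\epsilon$, and $c=n(1-\kappa)\kappa^{n-1}$. Then, entry by entry,

$$cP\;\le\;P'\;\le\;\sum_{m=0}^{n}n^mP^m. \tag{3}$$

*Proof:* With probability $c$, exactly one agent is active. Given this event, that agent is uniform on $I$ and plays its intended action, so the round is a round of Alg. 1. This proves the left inequality.

For the right inequality, suppose that $P'(a,b)>0$. Let $K=\{i: b_i\ne a_i\}$ and $m=|K|$. Every $i\in K$ must intend $b_i$, so $b_i\in C_i(a)$ and

$$P'(a,b)\le\prod_{i\in K}p_i(b_i\mid a).$$

Distinct $i,j\in K$ satisfy $j\notin I_i^c(a)$, since otherwise step 4 would require both $\beta_i>\beta_j$ and $\beta_j>\beta_i$. Now let the agents of $K$ make their moves one at a time, in a fixed order. When the turn of $i$ comes, only agents $j\notin I_i^c(a)$ have moved, each within $C_j(a)$. Thus $i$ has the same action, feasible set, and utilities as at $a$, and Alg. 1 makes its move with probability $p_i(b_i\mid a)/n$. Hence

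$$P^m(a,b)\ge n^{-m}\prod_{i\in K}p_i(b_i\mid a)\ge n^{-m}P'(a,b). \qquad\blacksquare$$

### C. Invariance of the Stochastically Stable States

By (1), a stationary distribution balances every cut. The next lemma is an approximate converse.

**Lemma 3.2:** Let $Q$ be an irreducible chain on $A$ with stationary distribution $\rho$. Let $\nu$ be a positive distribution and $D\ge1$ a number such that

$$F_S(\nu,Q)\le D\,F_{S^c}(\nu,Q)\qquad\text{for all }S\subseteq A. \tag{4}$$

Then $D^{-(N-1)}\le\rho(a)/\nu(a)\le D^{N-1}$ for all $a\in A$.

*Proof:* Sort the states so that the ratios $\rho(a)/\nu(a)$ are $r_1\le\dots\le r_N$. For $1\le k<N$, let $S$ consist of the first $k$ states. Then $\rho\le r_k\nu$ on $S$ and $\rho\ge r_{k+1}\nu$ on $S^c$, so (1) and (4) give

$$r_{k+1}F_{S^c}(\nu,Q)\le F_{S^c}(\rho,Q)=F_S(\rho,Q)\le r_kF_S(\nu,Q)\le Dr_kF_{S^c}(\nu,Q). \tag{5}$$

Since $Q$ is irreducible and $\nu$ is positive, $F_{S^c}(\nu,Q)>0$. Hence $r_{k+1}\le Dr_k$, and therefore $r_N\le D^{N-1}r_1$. Both distributions sum to one, so $r_1\le1\le r_N$, and the claim follows. $\blacksquare$

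We can now prove the theorem of [1], together with a bound that holds at every noise level.

**Theorem 3.3:** Suppose that the chain $P_\epsilon$ of Alg. 1 is irreducible for each $\epsilon>0$. Then so is the chain $P'_\epsilon$ of Alg. 2. With $D=n^{n+2}/c$, their stationary distributions satisfy

$$D^{-(N-1)}\mu_\epsilon(a)\le\mu'_\epsilon(a)\le D^{N-1}\mu_\epsilon(a)\qquad\text{for all }a\in A,\ \epsilon>0. \tag{6}$$

In particular, a state is stochastically stable under Alg. 1 if and only if it is stochastically stable under Alg. 2.

*Proof:* Fix $\epsilon$ and drop it from the notation. Since $P'\ge cP$, the chain $P'$ is irreducible. For any $S\subseteq A$, apply in turn the upper bound in (3), then (2) with $\sum_{m=0}^n mn^m\le n^{n+2}$, then (1), and finally the lower bound in (3):

$$F_S(\mu,P')\le\sum_{m=0}^n n^mF_S(\mu,P^m)\le n^{n+2}F_S(\mu,P)=n^{n+2}F_{S^c}(\mu,P)\le D\,F_{S^c}(\mu,P'). \tag{7}$$

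Lemma 3.2, with $Q=P'$ and $\nu=\mu$, gives (6). Since $D$ and $N$ do not depend on $\epsilon$, we have $\liminf\mu_\epsilon(a)>0$ exactly when $\liminf\mu'_\epsilon(a)>0$. $\blacksquare$

**Remark 3.4:** For completeness, we verify that the stationary distribution $\mu_\epsilon$ of any regular perturbed Markov chain $P_\epsilon$ converges, as the definition in [1] presupposes. Form $Q_\epsilon$ by replacing each nonzero off-diagonal entry with half of its leading term $\gamma\epsilon^R$, and choosing the diagonal so that the rows sum to one. For small $\epsilon$, this is an irreducible transition matrix. Let $\nu_\epsilon$ be its stationary distribution.

By Cramer's rule, $\nu_\epsilon(a)$ is a quotient of finite linear combinations of real powers of $\epsilon$. It is therefore asymptotic to a multiple of a single power and, being bounded, it converges. Off the diagonal, $P_\epsilon=(2+o(1))Q_\epsilon$. By (1) for $Q_\epsilon$, the pair $(\nu_\epsilon,P_\epsilon)$ then satisfies (4) with $D=1+o(1)$. Lemma 3.2 gives $\mu_\epsilon(a)/\nu_\epsilon(a)\to1$, so $\mu_\epsilon$ converges too.

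## IV. Example: Coverage on a Graph

We apply (6) to the coverage game of [4], which is simulated in [1]. Agents occupy nodes of a finite, connected, undirected graph with nonnegative node values. Let $B(v)$ consist of $v$ and its neighbors. Agent $i$ covers $B(a_i)$, and its feasible set is $C_i(a)=B(a_i)$. The objective $\phi(a)$ is the total value covered, and $U_i(a)$ is the value covered by $i$ alone, so $\phi-U_i$ does not depend on $a_i$. Two agents at distance five or more cover disjoint sets even after each has moved. We may therefore take $I_i^c(a)$ to be the set of agents within distance four of $i$.

In binary log-linear learning [3], the updating agent draws a trial action, here uniformly from $B(a_i)$. It then chooses between the trial action and its current one with weights $e^{U_i/\epsilon}$. For a feasible move of agent $i$ that takes $a$ to $b\ne a$,

$$P_\epsilon(a,b)=\frac{1}{n|B(a_i)|}\cdot\frac{e^{\phi(b)/\epsilon}}{e^{\phi(a)/\epsilon}+e^{\phi(b)/\epsilon}}.$$

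This chain is irreducible, and detailed balance gives $\mu_\epsilon(a)\propto e^{\phi(a)/\epsilon}\prod_{j\in I}|B(a_j)|$. By (6), the synchronous version satisfies

$$\mu'_\epsilon(a)=\Theta\!\left(e^{-(\max\phi-\phi(a))/\epsilon}\right),$$

with constants independent of $\epsilon$. Its stochastically stable states are thus the maximizers of $\phi$, and every other configuration loses probability at the same exponential rate under both algorithms.

## V. Conclusion

We gave an elementary proof that priority based synchronization preserves stochastic stability. The proof bounds the synchronous transition matrix by powers of the asynchronous one, and it balances flows across the cuts obtained by sorting the ratios of the two stationary distributions. It shows that synchronization changes each stationary probability by at most a factor determined by $n$, $|A|$, and $\kappa$. This factor is large, and we have not tried to optimize it, since stochastic stability requires only that it be independent of the noise.
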